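\documentclass[a4paper,12pt]{article}
\usepackage{amsfonts,amsmath,amsthm,amssymb}
\usepackage{fullpage}

\newcommand{\C}{\mathcal{C}}
\newcommand{\Pa}{\mathcal{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\rh}{r_{\mathcal{P}}(\mathcal{C})}
\newcommand{\eps}{\varepsilon}

\newtheorem{mydef}{Definition}
\newtheorem{myth}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{example}{Example}
\newtheorem*{excont}{Example 1 - cont}

\begin{document}

\title{The Cost of Dynamic Inconsistency and a Characterization of the Precautionary Principle}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A board of Bayesian experts with a common utility function faces a finite decision tree. At every date it combines the updated expected utilities of its members through the same monotone and translation invariant rule, and it foresees its later choices. It may end up with a plan to which all members prefer another one. We ask how large this unanimous loss can be, over all horizons and stakes, when the priors are within $\eps$ of each other in total variation.

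Among rules that treat experts symmetrically, the precautionary principle (Maxmin) is the only one whose loss vanishes with $\eps$. Every other one can lose almost the entire stakes, however small $\eps>0$ is. With two experts and $\eps\le\frac12$, the worst-case loss of the precautionary principle is exactly the fraction $\frac{\eps}{2}\left(3+\ln\frac{1}{2\eps}\right)$ of the stakes. We also find its exact value for sets of priors of any given dimension and radius, and show that passing to the rectangular hull leaves this value unchanged.
\end{abstract}

\section{Introduction}\label{sec:intro}

A government follows an epidemic with the help of a standing board of Bayesian experts. The board meets whenever new data arrive, and no meeting can bind the next one. Its members have the same objective and nearly the same beliefs. When they all rank a policy $f$ above a policy $g$, the board recommends $f$. This is the \textit{unanimity rule} of Bewley \cite{Bewley}. When they are split, a second rule is needed. The board may average the evaluations of its members, follow the median member, or mix the best evaluation with the worst. It may also apply the \textit{precautionary principle} and retain only the worst evaluation, as in the Maxmin model of Gilboa and Schmeidler \cite{GS}.

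Gilboa, Maccheroni, Marinacci and Schmeidler \cite{GMMS} (GMMS henceforth) single out the last option by means of an axiom that postulates caution. Bastianello, Faro and Santos \cite{BFS} (BFS henceforth) point out that the resulting rule is dynamically inconsistent. They axiomatize a repair in which the set of priors is enlarged to its rectangular hull, and their Example 2 shows that the repair can overturn a ranking on which the original experts were unanimous. Averages and medians are dynamically inconsistent as well. In order to choose among these rules, one has to know how much harm each of them can do.

This paper measures the harm by a standard that no member can dispute. The board solves a decision tree by backward induction. Its \textit{loss} is the largest margin by which all experts prefer some feasible plan to the plan that is carried out, expressed as a fraction of the range of payoffs. If the experts have the same prior, the loss is zero. We call a rule \textit{robust} if the loss is small whenever the priors are close in total variation, whatever the tree. The rules that we compare apply one monotone and translation invariant function to the current expected utilities of the experts at every date.

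Our main result is a zero--one law. Among the rules that treat experts symmetrically, the precautionary principle is the only robust one. For each of the others, and for any positive bound on disagreement, there is a tree in which the board receives almost the worst payoff for sure, although almost the best payoff could be obtained for sure. This happens even for the rule that puts weight $0.99$ on the most pessimistic expert and $0.01$ on the most optimistic one. If symmetry is replaced by invariance to the unit of utility, the robust rules are exactly those that apply the precautionary principle within a fixed subgroup. Caution is thus derived from a requirement that refers only to unanimous judgments.

We then compute what the precautionary principle costs. The answer is an explicit function $\Phi$, exact for two experts and exact for sets of priors of given dimension and radius. For instance, if two experts differ by at most one percentage point on the probability of every event, the loss is below $3.5\%$ at every horizon. The same function gives the worst-case distance between a set of priors and its rectangular hull, and the worst-case loss of the BFS rule. Finally, we determine how fast the non-robust scale invariant rules deteriorate. With disagreement $\eps$ and $T$ periods, and until it becomes of order one, the loss is of order $\eps T$ if the rule is not concave. If the rule is concave, it is of order $\eps T^{1/4}$, up to an additive term of order $\eps\ln(1/\eps)$.

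Several qualitative facts behind these results are known. Averaging opinions with fixed weights does not commute with updating (Raiffa \cite{Raiffa}), and related inconsistencies arise when members discount differently (Jackson and Yariv \cite{JY}, Millner and Heal \cite{MH}). Backward induction under ambiguity is studied by Siniscalchi \cite{Sini}, and Al-Najjar and Weinstein \cite{ANW} criticize it for selecting dominated plans. That foresight need not protect against a money pump was shown by Rabinowicz \cite{Rab} for cyclic preferences. Rectangularity is due to Epstein and Schneider \cite{ES}; see also Faro and Lefort \cite{FL} and Ceron and Vergopoulos \cite{CV} for dynamic versions of GMMS.

On the quantitative side, Iancu, Petrik and Subramanian \cite{IPS} study the best multiplicative approximation of a given risk measure by a time consistent one on a given tree. Yan\c{c} \cite{Yanc} uses the distance to the rectangular hull as a diagnostic, and studies the loss from rebuilding a set of priors instead of updating it. For two priors, the Hellinger inequalities of Bar-Yossef \textit{et al.} \cite{BJKS} for communication protocols imply that this distance is at most of order $\sqrt\eps$. Our exact formula comes from observing that, under any member of the hull, the density of a central prior is a martingale transform of the density of the disagreement. We then use a function of Burkholder \cite{B91} and the integration technique described in Os\k{e}kowski \cite{Os}. The extremal examples are bi-martingales in the sense of Aumann and Hart \cite{AH}.

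Section \ref{sec:framework} fixes the notation. Section \ref{sec:loss} describes the rules, defines the loss and gives an example. Section \ref{sec:main} states the axioms and the results, and Section \ref{sec:concl} discusses their scope. Proofs are in the Appendix.

\section{Framework and Notation}\label{sec:framework}

There are $N\ge2$ experts. An \emph{environment} consists of a finite set $S$ of states, priors $P_1,\dots,P_N$ with full support on $S$, and partitions $\Pa_0,\dots,\Pa_T$ of $S$. Each partition weakly refines the previous one, $\Pa_0=\{S\}$, and $\Pa_T$ consists of the singletons. We call $T$ the \emph{horizon}. A \emph{node} is a cell $E\in\Pa_t$ together with its date $t$, which we leave implicit. Its \emph{successors} are the cells $E'\in\Pa_{t+1}$ contained in $E$, and $\sum_{E'}$ denotes a sum over them.

The experts share a utility function with range $\R$, so we express payoffs in utility units. An \emph{act} is a function $f:S\to\R$. We write $P(f)$ for its expectation under $P$, and $P^E$ for the Bayesian update of $P$ given $E$. The total variation distance is
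$$
\|P-Q\|=\max_{A\subseteq S}|P(A)-Q(A)|=\tfrac12\sum_{s\in S}|P(s)-Q(s)|.
$$
If $f$ takes values in $[0,1]$, then $|P(f)-Q(f)|\le\|P-Q\|$. The \emph{disagreement} of the board is $\max_{i,j}\|P_i-P_j\|$.

Let $\C$ be the convex hull of the priors. Its \emph{dimension} is that of its affine hull, and its \emph{radius} is $\min_{P_0\in\C}\max_i\|P_i-P_0\|$. The set $\{P^E:P\in\C\}$ is the convex hull of $P_1^E,\dots,P_N^E$.

The \emph{rectangular hull} $\rh$ is the set of full support probabilities $Q$ with the following property: for every non-terminal node $E$ there is $P\in\C$ such that $Q^E(E')=P^E(E')$ for all successors $E'$. It contains $\C$, and for $T=2$ it is the set characterized by BFS. Finally, $|\cdot|$ and $\langle\cdot,\cdot\rangle$ are the Euclidean norm and inner product, $\one=(1,\dots,1)$, and $a^+=\max\{a,0\}$.

\section{Completions of Unanimity and Their Dynamic Cost}\label{sec:loss}

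\subsection{Completing a Bewley preference with an aggregator}

\begin{mydef}
An \emph{aggregator} is a function $W:\R^N\to\R$ with $W(0)=0$ that is nondecreasing in each coordinate and satisfies $W(x+c\one)=W(x)+c$ for all $x\in\R^N$ and $c\in\R$.
\end{mydef}

An aggregator is continuous and satisfies $\min_ix_i\le W(x)\le\max_ix_i$. At node $E$ the board ranks acts by
$$
V_E(f)=W\big(P_1^E(f),\dots,P_N^E(f)\big).
$$
This ranking is complete and weakly prefers $f$ to $g$ whenever all experts do, as required by the Consistency axiom of GMMS. It depends on the past only through the current beliefs of the experts.

For a nonempty $J\subseteq\{1,\dots,N\}$, let $W_J(x)=\min_{i\in J}x_i$. The precautionary principle is the case in which $J$ is the whole board, and we denote it by $\min$. Other aggregators are weighted averages, order statistics, the Hurwicz rules $\alpha\min_ix_i+(1-\alpha)\max_ix_i$, the minima over a set of weights of Cr\`es, Gilboa and Vieille \cite{CGV}, and the smooth rule $-\ln\big(\frac1N\sum_ie^{-x_i}\big)$.

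\subsection{Dynamic inconsistency and unanimous loss}

Decision trees are defined backwards. A \emph{tree} at a terminal node is a payoff. A tree at any other node is a nonempty finite set of \emph{options}, each of which assigns a tree to every successor. A \emph{plan} selects an option wherever there is a choice. The acts generated by plans are called \emph{feasible}. Any act can itself be offered as an option, by leaving no further choices.

The board is sophisticated in the sense of Strotz \cite{Strotz}. The \emph{outcome} of a tree at a terminal node is its payoff. At any other node $E$, once outcomes have been fixed for all subtrees, each option yields an act on $E$. An outcome at $E$ is one of these acts that maximizes $V_E$. Ties may be broken in any way.

A \emph{problem} consists of an environment, a tree at the initial node, and an interval that contains all payoffs. The length $\sigma>0$ of this interval is called the \emph{stakes}.

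\begin{mydef}
The \emph{loss} of a feasible act $g$ is
$$
\frac1\sigma\ \max_{f\text{ feasible}}\ \min_{i}\ \big(P_i(f)-P_i(g)\big).
$$
For $\eps\in(0,1)$, let $L_W(\eps,T)$ be the supremum of the loss over all outcomes of all problems with horizon $T$ and disagreement at most $\eps$. Let $L_W(\eps)=\sup_TL_W(\eps,T)$.
\end{mydef}

The loss lies in $[0,1]$. It is the largest share of the stakes that all experts would agree to give up in order to commit to some plan.

\begin{example}\label{ex:one}
Two experts will observe a test and then learn whether a new variant spreads. Both regard the two events as independent. Expert 1 gives probability $0.4$ to a positive test and $0.6$ to the spread, while expert 2 gives $0.6$ and $0.4$. The policy $h$ pays $10$ if the test is positive and the variant spreads, or if the test is negative and it does not. Otherwise $h$ pays $-10$. Its expected utilities are as follows.
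\begin{center}
\begin{tabular}{c|ccc}
 & Before the test & Positive test & Negative test\\ \hline
Expert 1 & $-0.4$ & $2$ & $-2$\\
Expert 2 & $-0.4$ & $-2$ & $2$\\ \hline
\end{tabular}
\end{center}
Suppose that the board averages. It can accept $-0.2$ before the test, or wait and then choose between $0$ and $h+0.1$. After either result it would take $h+0.1$, which is worth $-0.3$ today. So it accepts $-0.2$, although $0$ was available for sure.

Suppose now that the board is precautionary, and must choose after the test between $-h$ and the sure payoff $-1.9$. It always takes $-1.9$, although both experts value $-h$ at $0.4$ today. Passing to the rectangular hull does not change this choice, since $\min_{Q\in\rh}Q(-h)=-2$.
\end{example}

In this example precaution does much worse than averaging. We now show that the comparison is reversed when the horizon is long.

\section{Axioms and main results}\label{sec:main}

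We consider three properties of an aggregator $W$.

\medskip
\noindent\textsc{Anonymity} $W(x)$ is unchanged when the coordinates of $x$ are permuted.

\medskip
\noindent\textsc{Scale Invariance} $W(\beta x)=\beta W(x)$ for all $x\in\R^N$ and $\beta>0$.

\medskip
\noindent\textsc{Robustness} $L_W(\eps)\to0$ as $\eps\to0$.
\medskip

Anonymity gives all experts the same standing. Scale Invariance makes decisions independent of the unit in which utility is measured. Robustness is a quantitative substitute for Dynamic Consistency. It allows the board to change its mind, provided that a board whose members almost agree cannot be led into a large loss. None of the three mentions an attitude toward uncertainty.

\begin{myth}\label{th:char}
Let $W$ be an aggregator that satisfies Anonymity or Scale Invariance. The following are equivalent:
\begin{enumerate}
\item[(i)] $W$ satisfies Robustness;
\item[(ii)] $L_W(\eps)<1$ for some $\eps\in(0,1)$;
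\item[(iii)] $W=W_J$ for some nonempty $J$. Under Anonymity, this means $W=\min$.
\end{enumerate}
If these conditions fail, then for all $\eps,\eta\in(0,1)$ there is a problem with disagreement at most $\eps$ whose unique outcome is a sure payoff, and in which another sure payoff, higher by at least $(1-\eta)\sigma$, is feasible.
\end{myth}

GMMS obtain Maxmin from their Default to Certainty axiom, by which a sure payoff beats any act that is not unanimously weakly preferred to it. For anonymous aggregators, Theorem \ref{th:char} reaches the same conclusion from the sole requirement that the board cannot lose nearly everything.

\begin{excont}
The averaging board went from one sure payoff to a lower one, so the operation can be repeated with $K$ independent tests. Let the probabilities of a positive test be $\frac12\mp\tau$ and those of the spread be $\frac12\pm\theta$. The total loss in utility is of order $K\tau\theta$, whereas the disagreement is at most of order $\theta+\tau\sqrt K$. The first quantity can be made large while the second stays small. The precautionary board, in contrast, gave up an uncertain act. It never ends below a feasible sure payoff in Maxmin value, so its mistake cannot be repeated in this way.
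\end{excont}

The small losses of a precautionary board could still add up through uncertain acts. The next theorem says exactly how far they do. Let $\Phi(0)=0$ and
\begin{equation}\label{eq:Phi}
\Phi(\delta)=
\begin{cases}
\dfrac\delta2\left(3+\ln\dfrac1{2\delta}\right) & \text{if }0<\delta\le\frac12,\\[2mm]
1-(1-\delta)^2 & \text{if }\frac12\le\delta\le1,\\[1mm]
1 & \text{if }\delta\ge1.
\end{cases}
\end{equation}
This function is continuous, nondecreasing and concave.

\begin{myth}\label{th:exact}
Let the board follow the precautionary principle.
\begin{enumerate}
\item[(i)] For every $\eps\in(0,1)$,
$$
\Phi(N\eps/2)\le L_{\min}(\eps)\le\Phi((N-1)\eps).
$$
In particular, $L_{\min}(\eps)=\Phi(\eps)$ when $N=2$.
\item[(ii)] Let $d\ge1$ be an integer and $\rho>0$. Consider all problems, with any horizon and any number of experts, in which $\C$ has dimension at most $d$ and radius at most $\rho$. The supremum of the loss over their outcomes is exactly $\Phi(2d\rho)$.
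\end{enumerate}
Both statements remain true if the board instead follows the BFS rule, that is, selects a feasible act maximizing $\min_{Q\in\rh}Q(f)$. They also remain true if the loss is replaced by the distance $\max_{Q\in\rh}\min_{P\in\C}\|Q-P\|$.
\end{myth}

By concavity, the two bounds in (i) differ by a factor smaller than two. In the examples that give the lower bounds, the plan that the board forgoes is a bet on an event to which all experts assign the same probability. Rectangularization can therefore raise the probability of an undisputed event by almost $\Phi(2d\rho)$, and never by more.

Theorem \ref{th:exact} shows that the BFS repair makes the precautionary principle dynamically consistent at no additional worst-case cost. For the other aggregators an analogous repair matters much more. Define $U_{\{s\}}(f)=f(s)$ at terminal nodes, and elsewhere
\begin{equation}\label{eq:rec}
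U_E(f)=W\Big(\sum_{E'}P_1^E(E')U_{E'}(f),\dots,\sum_{E'}P_N^E(E')U_{E'}(f)\Big).
\end{equation}
For $W=\min$, backward induction gives $U_S(f)=\min_{Q\in\rh}Q(f)$, as in \cite{ES}.

\begin{cor}\label{cor:rec}
Let $W$ be any aggregator. In a problem with disagreement at most $\eps$, every feasible act that maximizes $U_S$ has loss at most $2\Phi((N-1)\eps)$.
\end{cor}

Without such a repair, it remains to see how many periods are needed for the failure in Theorem \ref{th:char} to appear.

\begin{myth}\label{th:rates}
Let $W$ be an aggregator that satisfies Scale Invariance. There are constants $c,c'>0$, depending only on $N$ and $W$, such that the following holds for all $\eps\in(0,1)$ and $T\ge4$.
\begin{enumerate}
\item[(i)] If $W$ is not concave, then $c\min\{1,\eps T\}\le L_W(\eps,T)\le c'\eps T$.
\item[(ii)] If $W$ is concave and not of the form $W_J$, then
$$
c\min\{1,\eps T^{1/4}\}\le L_W(\eps,T)\le c'\eps\big(T^{1/4}+\ln(1/\eps)\big).
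$$
\item[(iii)] If $W=W_J$, then $L_W(\eps,T)\le c'\eps\big(1+\ln(1/\eps)\big)$.
\end{enumerate}
\end{myth}

The first case contains the median of an odd number of experts and, for $N\ge3$, all Hurwicz rules with $\alpha<1$. For small $\eps$, these rules can lose a fixed share of the stakes within about $1/\eps$ periods. The second case contains the non-dictatorial weighted averages, for which about $1/\eps^4$ periods are needed. Concavity delays the failure, and only the rules $W_J$ avoid it.

\section{Conclusion}\label{sec:concl}

Dynamic inconsistency is often held against the precautionary principle. Measured by the loss that all experts recognize, it becomes an argument in its favor. Among anonymous aggregators, the precautionary principle is the only one under which a small disagreement guarantees a small loss at all horizons. Its worst-case loss is described by the function $\Phi$, with or without rectangularization.

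Three features of the model delimit this conclusion. First, the aggregator is the same at every node. A board that reweights its members by Bayes' rule according to their past forecasts acts as a single Bayesian and has no loss, but it must keep a record of those forecasts and treat its members unequally afterwards. Second, the board foresees its later choices; we make no claim about naive boards. Third, the worst case is taken over all stakes. For aggregators that are not scale invariant, the problems in Theorem \ref{th:char} may involve very small or very large stakes. We also leave open the exact value of $L_{\min}(\eps)$ for $N\ge3$.

\section{Appendix}

Lemmas \ref{lem:pump} and \ref{lem:first} construct the problems with a large loss. Lemmas \ref{lem:burk} to \ref{lem:soph} concern the precautionary principle. All martingales are defined on a finite probability space, and $\Delta Z_t=Z_t-Z_{t-1}$.

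\begin{lemma}\label{lem:pump}
Let $W$ be an aggregator and let $x,x'\in[-M,M]^N$ satisfy $W(x)=W(x')=0$. Let $\tau\in[0,\frac12)$ and $p\in[\frac12-\tau,\frac12+\tau]^N$, and suppose that
$$
\gamma:=-W\big((p_ix_i+(1-p_i)x_i')_{i\le N}\big)>0.
$$
For all $\theta\in(0,1)$ and integers $K\ge2$ there is a problem with horizon $K+1$, disagreement at most $\theta+3\tau\sqrt K$ and stakes $K\gamma/2+4M/\theta$ with the following properties. All comparisons in the backward induction are strict, the outcome is the sure payoff $0$, and the sure payoff $(K-1)\gamma/2$ is feasible. In particular, the loss is at least
\begin{equation}\label{eq:pump}
\frac{K-1}{K}\left(1+\frac{8M}{K\gamma\theta}\right)^{-1}.
\end{equation}
\end{lemma}

\begin{proof}
A state is $(s_1,\dots,s_K,z)\in\{+,-\}^K\times\{1,\dots,N\}$. Date $k$ reveals $s_k$ for $1\le k\le K$, and date $K+1$ reveals $z$. Under $P_i$ the coordinates are independent, $P_i(s_k=+)=p_i$, and $P_i(z=j)=(1-\theta)/N+\theta 1_{\{i=j\}}$.

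The laws of $z$ under two different experts are at distance $\theta$. The relative entropy of one signal with respect to a fair coin is at most $4\tau^2$. By Pinsker's inequality, the law of $(s_1,\dots,s_K)$ under each expert is within $\tau\sqrt{2K}$ of the uniform law. Hence the disagreement is at most $\theta+2\tau\sqrt{2K}\le\theta+3\tau\sqrt K$.

Let $\bar x$ be the mean of the coordinates of $x$ and put $\xi(z)=(x_z-(1-\theta)\bar x)/\theta$. Then $P_i(\xi)=x_i$ and $|\xi|\le2M/\theta$. Define $\xi'$ from $x'$ in the same way. Let $h_0=0$ and, for $1\le k\le K$,
$$
h_k=\frac{k\gamma}2+\begin{cases}\xi(z)&\text{if }s_k=+,\\ \xi'(z)&\text{if }s_k=-.\end{cases}
$$
At each date $k=0,\dots,K$ the board either stops and receives $h_k$, or continues. Continuing at date $K$ pays $(K-1)\gamma/2$. All payoffs lie in $[-2M/\theta,\,K\gamma/2+2M/\theta]$.

At any node $E$ of date $k$ we have $V_E(h_k)=k\gamma/2$. For $k<K$, independence gives $V_E(h_{k+1})=(k+1)\gamma/2-\gamma=(k-1)\gamma/2$. By backward induction, continuing at date $k$ is worth $(k-1)\gamma/2$ and stopping is strictly better, for every $k\le K$. The outcome is $h_0$, while the plan that never stops pays $(K-1)\gamma/2$.
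\end{proof}

A concave and scale invariant aggregator is a superlinear, monotone and translation invariant function. By the usual separation argument (see \cite{GS}),
\begin{equation}\label{eq:Lambda}
W(x)=\min_{\lambda\in\Lambda}\langle\lambda,x\rangle
\end{equation}
for a compact convex set $\Lambda$ of probability vectors in $\R^N$.

\begin{lemma}\label{lem:first}
Let $W$ be an aggregator.
\begin{itemize}
\item[(i)] If $W$ is not concave, the hypotheses of Lemma \ref{lem:pump} can be met with $\tau=0$.
\item[(ii)] If $W$ is concave, scale invariant and not of the form $W_J$, there are $M,c_0>0$ such that, for every $\tau\in(0,\frac12)$, they can be met with this $M$ and with $\gamma\ge c_0\tau$.
\end{itemize}
\end{lemma}

\begin{proof}
\textit{We prove (i).} Since $W$ is continuous, it is not midpoint concave. So there are $y,y'$ with $W(\frac{y+y'}2)<\frac{W(y)+W(y')}2$. Take $x=y-W(y)\one$, $x'=y'-W(y')\one$ and $p_i=\frac12$.

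\medskip
\textit{We prove (ii).} We claim that there are $x\in\R^N$ and $\lambda\in\Lambda$ with
$$
W(x)=\langle\lambda,x\rangle=0\quad\text{and}\quad c_0:=\sum_i\lambda_i|x_i|>0.
$$
Suppose not. Then, for each $y$, every minimizer in (\ref{eq:Lambda}) at $y$ is supported on $\{i:y_i=W(y)\}$. If the coordinates of $y$ are distinct, such a minimizer is a coordinate vector $e_i$. Hence $W(y)=W_J(y)$ with $J=\{i:e_i\in\Lambda\}$. By continuity $W=W_J$ everywhere, a contradiction.

Now take $x'=0$ and $p_i=\frac12-\tau\operatorname{sgn}(x_i)$. Then $-\gamma\le\sum_i\lambda_i(x_i/2-\tau|x_i|)=-c_0\tau$.
\end{proof}

The next lemma is Burkholder's argument for the weak type inequality \cite{B91}. We include it for completeness.

\begin{lemma}\label{lem:burk}
Let $(Z_t)$ and $(G_t)$ be martingales for the same filtration, with values in $\R$ and $\R^m$. Suppose that $Z_0$ is constant, $G_0=0$ and $|\Delta Z_t|\le|\Delta G_t|$ for all $t$. Then for every $r>0$,
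$$
\E\,(r^2-Z_T^2)^+\ge r^2-Z_0^2-2r\,\E|G_T|.
$$
\end{lemma}

\begin{proof}
Define
$$
B(z,g)=r^2-2r|g|-\Big(\big((r-|g|)^+\big)^2-z^2\Big)^+.
$$
Thus $B(z,g)=z^2-|g|^2$ if $|z|+|g|<r$, and $B(z,g)=r^2-2r|g|$ otherwise. We show that $B(Z_t,G_t)$ is a supermartingale. Let $(z,g)$ be the current position and $(h,k)$ the next increment, so that $|h|\le|k|$.

Suppose that $|z|+|g|\ge r$. The concave function $(z',g')\mapsto r^2-2r|g'|$ dominates $B$ and agrees with it at $(z,g)$, so Jensen's inequality applies.

Suppose that $|z|+|g|<r$. As increments have conditional mean zero, it is enough to prove
$$
B(z+h,g+k)\le z^2-|g|^2+2zh-2\langle g,k\rangle=(z+h)^2-|g+k|^2+|k|^2-h^2 .
$$
This is clear if $|z+h|+|g+k|<r$. Otherwise it reads
$$
(r-|g+k|)^2\le(z+h)^2+|k|^2-h^2 .
$$
If $|g+k|\le r$, this holds because $0\le r-|g+k|\le|z+h|$. If $|g+k|>r$, then $0<|g+k|-r<|k|-|z|$, and $(|k|-|z|)^2\le|k|^2+2zh+z^2$, which is the right-hand side.

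We conclude that
$$
r^2-2r\,\E|G_T|-\E(r^2-Z_T^2)^+\le\E B(Z_T,G_T)\le B(Z_0,0)\le Z_0^2. \qedhere
$$
\end{proof}

\begin{lemma}\label{lem:Phi}
Let $(X_t)$ be a nonnegative martingale with $X_0=1$, and let $(G_t)$ be an $\R^m$-valued martingale for the same filtration with $G_0=0$. If $|\Delta X_t|\le|\Delta G_t|$ for all $t$ and $\E|G_T|\le\delta$, then $\E(1-X_T)^+\le\Phi(\delta)$.
\end{lemma}

\begin{proof}
The cases $\delta=0$ and $\delta\ge1$ are trivial. In the others we show that $\E\min\{X_T,1\}\ge1-\Phi(\delta)$.

Let $\frac12\le\delta<1$ and $r=1/(1-\delta)\ge2$. For $x\ge0$, the quantity $r^{-2}(r^2-(x-r)^2)^+$ is at most $1$ and at most $2x/r\le x$. Lemma \ref{lem:burk} with $Z=X-r$ gives
$$
\E\min\{X_T,1\}\ge r^{-2}(2r-1-2r\delta)=(1-\delta)^2 .
$$

Let $0<\delta<\frac12$. For $x\ge0$,
$$
\min\{x,1\}\ge\frac14\big(4-(x-2)^2\big)^++\frac14\int_0^1\big(r^2-(x-1)^2\big)^+\frac{dr}{r^2}.
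$$
Indeed, for $x\le2$ the integral equals $(1-|x-1|)^2$ and the two sides coincide, while for $x>2$ the integral vanishes. Apply Lemma \ref{lem:burk} to the first term with $Z=X-2$. Apply it to the integrand with $Z=X-1$ when $r\ge2\delta$, and discard the range $r<2\delta$. We obtain
$$
\E\min\{X_T,1\}\ge\frac{3-4\delta}4+\frac14\int_{2\delta}^1\Big(1-\frac{2\delta}r\Big)dr=1-\Phi(\delta). \qedhere
$$
\end{proof}

Call $(P_0,\mu)$ a \emph{$\delta$-representation} of the board if $P_0\in\C$ and $\mu:S\to\R^m$ satisfies
$$
\sum_s\mu(s)=0,\qquad\sum_s|\mu(s)|\le\delta,\qquad P_i(s)=P_0(s)+\langle a_i,\mu(s)\rangle\ \text{ for all }i,s,
$$
for some vectors $a_i$ with $|a_i|\le1$. Part (iii) of the next lemma is a special case of a theorem of Lewis \cite{Lewis}.

\begin{lemma}\label{lem:rep}
\begin{itemize}
\item[(i)] Let $(P_0,\mu)$ be a $\delta$-representation and $Q\in\rh$. On $E\in\Pa_t$ put
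$$
X_t=\frac{P_0(E)}{Q(E)},\qquad G_t=\frac{\sum_{s\in E}\mu(s)}{Q(E)}.
$$
Under $Q$ these processes satisfy the hypotheses of Lemma \ref{lem:Phi}, and $\|Q-P_0\|\le\Phi(\delta)$.
\item[(ii)] If the disagreement is at most $\eps$, there is an $(N-1)\eps$-representation.
\item[(iii)] If $\C$ has dimension at most $d$ and radius at most $\rho$, there is a $2d\rho$-representation.
\end{itemize}
\end{lemma}

\begin{proof}
\textit{We prove (i).} Both processes are $Q$-martingales, with $X_0=1$, $G_0=0$ and $\E|G_T|=\sum_s|\mu(s)|\le\delta$. Fix a node $E$ of date $t-1$, and let $P\in\C$ satisfy $P^E(E')=Q^E(E')$ for all successors. Then $P(E')/Q(E')=P(E)/Q(E)$. By convexity, $P=P_0+\langle a,\mu\rangle$ for some $|a|\le1$. The last equality of ratios therefore says that
$$
\Delta X_t+\langle a,\Delta G_t\rangle=0\quad\text{on }E.
$$
Hence $|\Delta X_t|\le|\Delta G_t|$. By Lemma \ref{lem:Phi}, $\|Q-P_0\|=\E(1-X_T)^+\le\Phi(\delta)$.

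\medskip
\textit{We prove (ii).} For $y\in\R^N$ with mean $\bar y$,
$$
|y-\bar y\one|\le\frac1{\sqrt{N(N-1)}}\sum_{i<j}|y_i-y_j|.
$$
For the indicator of a set of size $k\in\{1,\dots,N-1\}$ this reduces to $k(N-k)\ge N-1$. A general $y$ is a constant plus a nonnegative combination of indicators of nested sets. Along this decomposition the left side is subadditive and the right side is additive, which proves the inequality.

Let $P_0$ be the average of the priors, and put
$$
\mu(s)=\sqrt{\tfrac{N-1}N}\,\big(P_j(s)-P_0(s)\big)_{j\le N},\qquad a_i=\sqrt{\tfrac N{N-1}}\,\big(e_i-\tfrac1N\one\big).
$$
Then $|a_i|=1$, $P_i=P_0+\langle a_i,\mu\rangle$, and $\sum_s|\mu(s)|\le\frac2N\sum_{i<j}\|P_i-P_j\|\le(N-1)\eps$.

\medskip
\textit{We prove (iii).} Let $P_0$ attain the radius, and let $m\le d$ be the dimension of the span of the $P_i-P_0$. If $m=0$, take $\mu=0$. Otherwise let the coordinates of $\varphi:S\to\R^m$ be a basis of this span. Maximize $\det A$ over the compact set of $m\times m$ matrices with $\sum_s|A\varphi(s)|=m$, and put $\psi=A\varphi$ for a maximizer $A$, which is invertible. By homogeneity, $A'\mapsto\ln\det A'-m\ln\sum_s|A'\psi(s)|$ has a local maximum at the identity matrix $I$. The first order condition is
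$$
\sum_{s:\,\psi(s)\ne0}\frac{\psi(s)\psi(s)^{\top}}{|\psi(s)|}=I.
$$
Thus $|b|^2=\sum_{\psi(s)\neq0}\langle b,\psi(s)\rangle^2/|\psi(s)|\le|b|\sum_s|\langle b,\psi(s)\rangle|$ for all $b\in\R^m$. Writing $P_i-P_0=\langle b_i,\psi\rangle$, we get $|b_i|\le2\|P_i-P_0\|\le2\rho$. Take $\mu=2\rho\psi$ and $a_i=b_i/(2\rho)$.
\end{proof}

\begin{lemma}\label{lem:sharp}
Let $\delta\in(0,1)$ and $\eta>0$. There are an environment with two priors $R_+,R_-$, a member $Q$ of its rectangular hull and an event $A$ such that
$$
\|R_+-R_-\|\le\delta,\qquad R_+(A)=R_-(A),\qquad Q(A)-R_+(A)\ge\Phi(\delta)-\eta.
$$
\end{lemma}

\begin{proof}
We build a martingale $(u_t,v_t)$ in $(0,\infty)^2$ that starts at $(1,1)$. To \emph{move} a coordinate to two given values, one on each side of its current value, means to draw between them with the probabilities that preserve its mean. The other coordinate stays fixed. A path that has stopped stays constant until the final date $T$.

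Let $S$ be the set of paths with its natural partitions, let $Q$ be the law of the process, and put $R_+=u_TQ$ and $R_-=v_TQ$. Then $R_+(E)=u_tQ(E)$ for $E\in\Pa_t$. So $Q$ has the same one-step conditional probabilities as $R_+$ at a node where $u$ stays fixed, and the same as $R_-$ at a node where $v$ stays fixed. Hence $Q$ belongs to the hull. Let $A=\{u_T=v_T<1\}$. Then $R_+(A)=R_-(A)$,
$$
\|R_+-R_-\|=\tfrac12\E|u_T-v_T|,\qquad\Gamma:=Q(A)-R_+(A)=\E\big[(1-u_T)1_A\big].
$$
In both constructions below, from date $2$ onward a path stops as soon as $u=v$, and $u-v$ never changes sign. Therefore $\E|u_T-v_T|=\E|u_2-v_2|$.

\medskip
\textit{Case $\delta<\frac12$.} Fix $b\in(2\delta,1)$ and $n\ge1$. Let $q=(b/2\delta)^{1/n}$ and $y_k=2\delta q^k$, so that $y_n=b$. Say that the process is at level $k$ if $\{u,v\}=\{1-y_k,1+y_k\}$.

First move $u$ to $1\pm y_0$, and then $v$ to $1\pm y_0$. This gives $\frac12\E|u_2-v_2|=\delta$. The path that stops at $u=v=1-y_0$ contributes $y_0/4=\delta/2$ to $\Gamma$. Level $0$ is reached with probability $\frac12=\delta/y_0$.

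At level $k<n$, move the smaller coordinate to $1-y_{k+1}$ or $1+y_k$. The first value has probability $2y_k/(y_k+y_{k+1})$, and at the second the path stops. After the first value, move the larger coordinate to $1-y_{k+1}$ or $1+y_{k+1}$. These have probabilities $(y_{k+1}-y_k)/(2y_{k+1})$ and $(y_{k+1}+y_k)/(2y_{k+1})$. By induction, level $k$ is reached with probability $\delta/y_k$. The paths that stop at $u=v=1-y_{k+1}$ in this round contribute
$$
\frac\delta{y_k}\cdot\frac{2y_k}{y_k+y_{k+1}}\cdot\frac{y_{k+1}-y_k}{2y_{k+1}}\cdot y_{k+1}=\delta\,\frac{q-1}{q+1}.
$$

At level $n$, move the larger coordinate to $1-b$ or to a large number $M$, and stop. As $M\to\infty$, the contribution of this move tends to $(\delta/b)\,b=\delta$. So $\Gamma$ can be made arbitrarily close to
$$
\frac{3\delta}2+n\delta\,\frac{q-1}{q+1}.
$$
This tends to $\frac{3\delta}2+\frac\delta2\ln\frac b{2\delta}$ as $n\to\infty$, and then to $\Phi(\delta)$ as $b\to1$.

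\medskip
\textit{Case $\delta\ge\frac12$.} Let $r=1/(1-\delta)$ and $a\in(0,1)$. Move $u$ to $a$ or $r$, and then $v$ to $a$ or $r$. If they differ, move the larger one to $a$ or $M>r$, and stop. With $p=(1-a)/(r-a)$,
$$
\tfrac12\E|u_2-v_2|=p(1-p)(r-a)=p(r-1)\le\frac{r-1}r=\delta.
$$
As $M\to\infty$, $\Gamma$ tends to $(1-a)(1-p^2)$, which tends to $1-(1-\delta)^2$ as $a\to0$.
\end{proof}

From now on, whenever a backward induction solution and a plan generating $f$ are given, $g_E$ denotes the outcome of the subtree that this plan reaches at node $E$. Thus $g_S$ is the outcome of the problem, and $g_{\{s\}}=f(s)$ at terminal nodes. The option that the plan selects at $E$ yields $g_{E'}$ on each successor $E'$. Since this option is available to the board,
\begin{equation}\label{eq:bell}
V_E(g_E)\ge W\Big(\Big(\sum_{E'}P_i^E(E')\,P_i^{E'}(g_{E'})\Big)_{i\le N}\Big).
\end{equation}

\begin{lemma}\label{lem:soph}
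Let $W=\min$ and let $U$ be given by (\ref{eq:rec}).
\begin{itemize}
\item[(i)] If $g$ is an outcome and $f$ is feasible, then $\min_iP_i(g)\ge U_S(f)$.
\item[(ii)] For every environment, every $f:S\to[0,1]$ and every $\eta>0$, there is a tree with payoffs in $[0,1+\eta]$ in which $f$ is feasible and the unique outcome is the sure payoff $U_S(f)+\eta$.
\end{itemize}
\end{lemma}

\begin{proof}
\textit{We prove (i).} We show by backward induction that $V_E(g_E)\ge U_E(f)$. There is equality at terminal nodes. If the claim holds at the successors of $E$, then $P_i^{E'}(g_{E'})\ge U_{E'}(f)$ for every $i$, and (\ref{eq:bell}) gives the claim at $E$.

\medskip
\textit{We prove (ii).} At a node $E$ of date $t<T$, let the board either stop with the sure payoff $U_E(f)+\eta(T-t)/T$ or continue. If it never stops, it receives $f$. By backward induction, continuing at $E$ is worth $U_E(f)+\eta(T-t-1)/T$. So the board stops at every node.
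\end{proof}

\medskip

\begin{proof}[\textbf{Proof of Theorem \ref{th:exact}}]
\textit{Upper bounds.} We may assume that the interval of payoffs is $[0,1]$. Let $\delta=(N-1)\eps$ in (i) and $\delta=2d\rho$ in (ii). By Lemma \ref{lem:rep}, there is $P_0\in\C$ with $\|Q-P_0\|\le\Phi(\delta)$ for all $Q\in\rh$. This bounds the distance to the hull, and it gives $U_S(f)\ge P_0(f)-\Phi(\delta)$ for every feasible $f$.

If $g$ is an outcome, then $P_0(g)\ge U_S(f)$ by Lemma \ref{lem:soph}(i). If $g$ is selected by the BFS rule, then $P_0(g)\ge U_S(g)\ge U_S(f)$. In both cases,
$$
\min_i\big(P_i(f)-P_i(g)\big)\le P_0(f)-P_0(g)\le\Phi(\delta).
$$

\medskip
\textit{Lower bounds.} Take $\delta\in(0,1)$ with $\delta\le N\eps/2$ in (i) and $\delta\le2d\rho$ in (ii). Let $R_\pm$, $Q$ and $A$ be as in Lemma \ref{lem:sharp}. Add an initial period that reveals an index $j$, which all experts regard as uniformly distributed.

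For (i), let $j\in\{1,\dots,N\}$. Given $j$, expert $j$ believes $R_+$ and all others believe $R_-$. The disagreement is at most $2\delta/N\le\eps$.

For (ii), let $j\in\{1,\dots,d\}$ and $R_0=(R_++R_-)/2$. There are $2d$ experts, labeled $(k,\pm)$. Expert $(k,\pm)$ believes $R_\pm$ if $j=k$, and $R_0$ otherwise. Then $\C$ has dimension at most $d$, and every prior is within $\delta/(2d)\le\rho$ of the average prior.

In both cases all experts give $A$ the same probability, and after each $j$ both $R_+$ and $R_-$ are held by some expert. So the product of the uniform law and $Q$ belongs to $\rh$. Its distance from $\C$ is at least $\Phi(\delta)-\eta$, and $f=1-1_A$ satisfies
$$
P_i(f)-U_S(f)\ge\Phi(\delta)-\eta\quad\text{for all }i.
$$
The tree of Lemma \ref{lem:soph}(ii) then has loss at least $(\Phi(\delta)-2\eta)/(1+\eta)$. The BFS rule loses at least as much in a choice at date $0$ between $f$ and the sure payoff $U_S(f)+\eta$. Let $\eta\to0$, and let $\delta$ increase to its supremum.
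\end{proof}

\medskip

\begin{proof}[\textbf{Proof of Theorem \ref{th:char}}]
$(iii)\Rightarrow(i)$. The choices of $W_J$ involve only the experts in $J$, and the loss can only increase when the minimum in its definition is restricted to $J$. If $J$ is a singleton, backward induction maximizes the expected utility of its member, and the loss is zero. Otherwise Theorem \ref{th:exact} gives $L_{W_J}(\eps)\le\Phi((|J|-1)\eps)$, which tends to zero.

\medskip
$(i)\Rightarrow(ii)$ is immediate.

\medskip
$(ii)\Rightarrow(iii)$. We suppose that (iii) fails and prove the last assertion of the theorem, which contradicts (ii). Fix $\eps\in(0,1)$.

If $W$ is not concave, apply Lemmas \ref{lem:first}(i) and \ref{lem:pump} with $\tau=0$ and $\theta=\eps$. The ratio (\ref{eq:pump}) tends to $1$ as $K\to\infty$.

Let $W$ be concave. Since $W(0)=0$, the ratio $W(\beta x)/\beta$ is nonincreasing in $\beta>0$, and it is at most $\max_ix_i$. So
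$$
W_0(x)=\lim_{\beta\downarrow0}\frac{W(\beta x)}\beta
$$
exists. It is a concave and scale invariant aggregator, and $W\le W_0$.

We claim that $W_0$ is not of the form $W_J$. Under Scale Invariance this is clear, because $W_0=W$. Under Anonymity, $W_0$ is anonymous, so $W_0=W_J$ would force $W_0=\min$. Then $\min\le W\le W_0$ would give $W=\min$, contrary to our assumption.

Apply Lemmas \ref{lem:first}(ii) and \ref{lem:pump} to $W_0$, with $\theta=\eps/2$ and $\tau=\eps/(6\sqrt K)$. The disagreement is at most $\eps$, and $K\gamma\theta\ge c_0\eps^2\sqrt K/12$. Hence (\ref{eq:pump}) exceeds $1-\eta$ for some $K$, which we now fix. The backward induction for $W_0$ consists of finitely many strict comparisons. If all payoffs are multiplied by a small enough $\beta>0$, then $W$ resolves each of them in the same way, by the definition of $W_0$. The stakes and the two sure payoffs are all multiplied by $\beta$, so the ratio (\ref{eq:pump}) is unchanged.
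\end{proof}

\medskip

\begin{proof}[\textbf{Proof of Corollary \ref{cor:rec}}]
At each node, the value of $W$ in (\ref{eq:rec}) is a convex combination of its arguments. So for each act $f$ there is $Q\in\rh$ with $U_S(f)=Q(f)$. By Lemma \ref{lem:rep}, there is $P_0\in\C$ such that $|U_S(f)-P_0(f)|\le\sigma\Phi((N-1)\eps)$ for all feasible $f$. If $g$ maximizes $U_S$, it follows that $P_0(f)-P_0(g)\le2\sigma\Phi((N-1)\eps)$.
\end{proof}

\medskip

\begin{proof}[\textbf{Proof of Theorem \ref{th:rates}}]
By concavity, $\Phi((N-1)\eps)\le(N-1)\Phi(\eps)$, which is at most a constant times $\eps(1+\ln(1/\eps))$. So (iii) follows from the bound on $L_{W_J}$ in the proof of Theorem \ref{th:char}.

\medskip
\textit{Lower bounds.} For (i), use Lemma \ref{lem:first}(i) and (\ref{eq:pump}) with $K=T-1$ and $\theta=\eps$.

For (ii), use Lemmas \ref{lem:first}(ii) and \ref{lem:pump} with $K=T-2$, $\theta=K^{-1/4}/2$ and $\tau=K^{-3/4}/6$. The disagreement is at most $K^{-1/4}$. Since $K\gamma\theta\ge c_0/12$, the ratio (\ref{eq:pump}) is at least a constant $c_1>0$ that does not depend on $K$. Now add a state $s_0$ with payoff $0$, and an initial period that reveals whether $s_0$ has occurred. Let all experts give $s_0$ probability $1-\pi$, where $\pi=\min\{\frac12,\eps K^{1/4}\}$, and keep their former beliefs conditional on its complement. The new problem has horizon $T$, disagreement at most $\pi K^{-1/4}\le\eps$, and loss at least $\pi c_1$.

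\medskip
\textit{Upper bound in (i).} We may assume that the interval of payoffs is $[0,1]$. Let $\delta=(N-1)\eps$ and take a $\delta$-representation $(P_0,\mu)$. Fix a feasible $f$ and an outcome $g=g_S$. It suffices to bound $P_0(f-g)$.

Let $D_E=\max_{i,j}\|P_i^E-P_j^E\|$. The triangle inequality gives
$$
P_0(E)\,\|P_i^E-P_0^E\|\le\tfrac12\sum_{s\in E}|P_i(s)-P_0(s)|+\tfrac12|P_i(E)-P_0(E)|\le\sum_{s\in E}|\mu(s)|,
$$
and therefore
\begin{equation}\label{eq:D}
P_0(E)\,D_E\le2\sum_{s\in E}|\mu(s)|.
\end{equation}
For any act $h$ with values in $[0,1]$, both $V_E(h)$ and $P_0^E(h)$ lie between the smallest and the largest of the $P_i^E(h)$. They thus differ by at most $D_E$. By (\ref{eq:bell}),
$$
P_0^E(g_E)\ge\sum_{E'}P_0^E(E')P_0^{E'}(g_{E'})-2D_E.
$$
Multiply by $P_0(E)$, sum over the non-terminal nodes and use (\ref{eq:D}). This gives $P_0(f-g)\le4T\delta$.

\medskip
\textit{Upper bound in (ii).} Keep this notation and write $W$ as in (\ref{eq:Lambda}). At each non-terminal node $E$, choose $\lambda\in\Lambda$ attaining the right side of (\ref{eq:bell}), and set $Q^E(E')=\sum_i\lambda_iP_i^E(E')$. This defines $Q\in\rh$. All expectations below are taken under $Q$.

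Let $X_t$ and $G_t$ be as in Lemma \ref{lem:rep}(i). On $E\in\Pa_t$ put
$$
V_t=V_E(g_E),\qquad D_t=D_E,\qquad H_t=\frac{\sum_{s\in E}|\mu(s)|}{Q(E)},\qquad Y_{i,t}=\frac{P_i(E)}{Q(E)}=X_t+\langle a_i,G_t\rangle,
$$
and $w_{i,t}=P_i^E(g_E)-V_t$. Then $(H_t)$ is a martingale with $H_0\le\delta$ and $|G_t|\le H_t$. By (\ref{eq:D}), $D_t\le2H_t/X_t$. Also $|w_{i,t}|\le D_t\le1$, and $\sum_i\lambda_iw_{i,t}\ge0$ for every $\lambda\in\Lambda$.

With $\lambda$ the vector chosen at date $t-1$, inequality (\ref{eq:bell}) becomes
\begin{equation}\label{eq:super}
V_{t-1}\ge\E[V_t+\zeta_t\mid\Pa_{t-1}],\qquad\text{where }\ \zeta_t=\sum_i\lambda_i\frac{Y_{i,t}}{Y_{i,t-1}}\,w_{i,t}.
\end{equation}
The coefficients of the $w_{i,t}$ are nonnegative and sum to one, so $\zeta_t\ge-1$. Subtracting $\sum_i\lambda_iw_{i,t}\ge0$, we also get
\begin{equation}\label{eq:zeta}
\zeta_t\ge-D_t\max_i\frac{|\Delta Y_{i,t}|}{Y_{i,t-1}}.
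\end{equation}

Let $\kappa=T^{-1/4}/4$. We may assume $\delta\le\kappa$, since otherwise the loss is at most $1<4\delta T^{1/4}$. Let $\nu\ge1$ be the first date at which $H_t>\kappa$ or $X_t<\frac12$, and let $\nu=T+1$ if there is none. Doob's maximal inequality, applied to $H_t$ and to $(1-X_t)^+$, and Lemma \ref{lem:Phi} give
$$
Q(\nu\le T)\le\delta/\kappa+2\Phi(\delta).
$$
For $1\le t<\nu$ we have $D_t\le4H_t$, $Y_{i,t-1}\ge\frac12-\kappa\ge\frac14$ and $|\Delta Y_{i,t}|\le2|\Delta G_t|$. By (\ref{eq:zeta}), $\zeta_t\ge-32H_t|\Delta G_t|$ for these $t$.

Apply optional stopping to (\ref{eq:super}) at $\min\{\nu,T\}$. We have $V_T=f$, and on $\{\nu\le T\}$ we have $V_\nu+\zeta_\nu\ge-1\ge f-2$. Hence
\begin{equation}\label{eq:V0}
V_0\ge Q(f)-2Q(\nu\le T)-32\,\E\sum_{t=1}^{\nu-1}H_t|\Delta G_t|.
\end{equation}

To bound the last term, set $G_{T+1}=G_T$ and use the identity (as in Burkholder \cite{B73})
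$$
\sum_{t=1}^{\nu-1}|\Delta G_t|^2=2\langle G_{\nu-1},G_\nu\rangle-|G_{\nu-1}|^2-2\sum_{t=1}^{\nu}\langle G_{t-1},\Delta G_t\rangle .
$$
The last sum has mean zero, $|G_{\nu-1}|\le\kappa$, and $\E|G_\nu|\le\delta$. So the left side has mean at most $2\kappa\delta$. Moreover $\E\sum_{t=1}^{\nu-1}H_t^2\le\kappa\sum_{t=1}^T\E H_t\le T\kappa\delta$. By the Cauchy--Schwarz inequality, the expectation in (\ref{eq:V0}) is at most $\kappa\delta\sqrt{2T}$. Substituting the value of $\kappa$,
$$
V_0\ge Q(f)-20\,\delta T^{1/4}-4\Phi(\delta).
$$
Finally, $Q(f)\ge P_0(f)-\Phi(\delta)$ by Lemma \ref{lem:rep}(i), and $P_0(g)\ge V_0-D_S\ge V_0-\eps$. Therefore
$$
P_0(f-g)\le20\,\delta T^{1/4}+5\Phi(\delta)+\eps,
$$
which gives the upper bound in (ii).
\end{proof}

\end{document}
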